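# Learning from Streams under Content-Dependent Routing with Bounded Reordering

Claude

*Autonomous unpublished manuscript*

**Abstract—** Consider a stream learning system in which the route and waiting time of a data point may depend on its content. The source generates i.i.d. points, the loss is convex and Lipschitz, and each point yields one subgradient at a shared iterate before it is discarded. The routing policy may inspect the data and the iterate, and may move each point by fewer than $n$ positions. The learner is not told how the stream was rearranged. The standard guarantee for stochastic gradient descent after $T$ points is then $O(\sqrt{n/T})$.

In this paper, we show that this multiplicative cost is not inherent. If all losses share a minimizer, the minimax error is $1/\sqrt T+n/T$ up to logarithmic factors. If reordering is confined to consecutive windows of $n$ points, the same rate is minimax when the gradient noise at the optimum has variance $O(1/n)$ in every direction, and for all losses when $n\ge T^{2/3}$. With no condition on the noise, we obtain error $\tilde O(n^{1/4}/\sqrt T+n/T)$ with windows and $\tilde O(n^{1/4}/\sqrt T+(n/T)^{2/3})$ without them. The bounds are dimension-free. They count subgradient evaluations and do not restrict other computation or memory.

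## I. Introduction

In a stream learning system, training data reaches the learning algorithm through a network of buffers, and each data point can be used once. Fu and Modiano [1] asked how the routing policy of such a system affects its optimization error. They bounded the error of local stochastic gradient descent (SGD) in terms of the data rates of the nodes, and then optimized those rates.

The policies in [1] never look at the data, so every subgradient is unbiased. Many network mechanisms do look at the data. Partitioning by key, prioritizing a traffic class, and serving short records first all make the waiting time of a point depend on its content. The stream that reaches the algorithm is then no longer i.i.d., and a chosen order can damage training even when no point is altered [2].

In this paper, we study how much routing can affect learning when the policy is limited only by a latency constraint: no point moves by $n$ or more positions. SGD can cope by reducing its step size, which gives error $O(\sqrt{n/T})$. This is the guarantee one would have from only $T/n$ independent points. We show that the stream is worth considerably more. For convex Lipschitz losses and a shared iterate, our main results are as follows.

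- We give an algorithm whose error under every such policy is $\tilde O(1/\sqrt T+n/T)$, plus terms that depend on the gradient noise at the optimum (Theorem 1). Even for the worst noise, this improves on $\sqrt{n/T}$ by a factor $\min\{n^{1/4},(T/n)^{1/6}\}$, up to logarithms.
- We prove a lower bound $\Omega(1/\sqrt T+n/T)$ for all randomized algorithms in high dimension (Theorem 2).
- The bounds match up to logarithms in the three regimes of Corollary 1. In particular, when the losses share a minimizer, a reordering span as large as $\sqrt T$ costs only logarithmic factors.

We do not determine whether the noise terms are necessary outside these regimes.

The closest earlier results concern repeated passes over $n$ fixed non-smooth functions. In an arbitrary order, the incremental subgradient method has error $O(\sqrt{n/T})$ [3], [4]; see [5] for a recent account. The faster rates in [4], [6] need a random order. Error inversely proportional to the number of passes or communication rounds is attainable with proximal oracles [7], or with many successive subgradients of each function [8]. Those methods return to the same functions, whereas our learner never sees a point twice. For Markovian data, the mixing time multiplies the sample complexity, and this is unavoidable [9]. Data-dependent delays of gradients have been studied for smooth objectives [10]. To our knowledge, no earlier bound improves on $\sqrt{n/T}$ in our setting.

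Section II presents the model. Section III states the bounds and proves the lower bound. Section IV constructs the algorithm, Section V analyzes it under content-dependent routing, and Section VI concludes.

## II. Model and Problem Formulation

### A. Machine Learning Task

The goal is to minimize $F(w)=\mathbb E_{x\sim\mathcal D}[f(w,x)]$ over $w\in\mathbb R^d$. The distribution $\mathcal D$ is unknown and lives on a standard Borel space. All maps are assumed measurable.

**Assumption 1.** *Each $f(\cdot,x)$ is convex and $G$-Lipschitz. The function $F$ is finite and has a minimizer $w^*$ with $\|w^*\|\le D$.*

We do not assume smoothness. A closed convex constraint set $\mathcal W$ can be handled by adding $G\operatorname{dist}(w,\mathcal W)$ to the loss and projecting the output.

The subdifferential of $F$ is the expectation of the subdifferentials of $f$ [11]. Hence there are $h(x)\in\partial f(w^*,x)$ with $\mathbb E[h(x)]=0$. We measure the noise at the optimum by numbers $\sigma,\zeta\in[0,G]$ such that
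$$\mathbb E\langle h(x),y\rangle^2\le\sigma^2\|y\|^2\ \text{ for all } y,\qquad \|h(x)\|\le\zeta\ \text{ for all } x .$$
The choice $\sigma=\zeta=G$ is always valid. Note that $\sigma^2$ bounds the variance in a single direction, so isotropic noise allows $\sigma=G/\sqrt d$. If all losses are minimized at $w^*$, as for the hinge loss on data separated with unit margin by $w^*$, we may take $\sigma=\zeta=0$.

### B. Stream Learning System

*1) Network Component:* The source generates i.i.d. points $x_1,x_2,\ldots$ from $\mathcal D$. The computation nodes share one iterate and process one point per step. In the terms of [1], the averaging interval is one and a single node participates in each iteration. The routes and the service disciplines of the buffers then matter only through the processing order.

We call the points with indices $(k-1)n+1,\ldots,kn$ *window* $k$, and the steps with these indices *slot* $k$.

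**Definition 1 (Routing Policy).** *A policy of span $n$ produces a permutation $\pi$ of the positive integers with $|\pi(t)-t|<n$, and delivers $x_{\pi(t)}$ at step $t$. Its choice at step $t$ may depend on $f$, $\mathcal D$, an independent random seed, the queries up to step $t$, and all $x_i$ with $i<t+n$. The policy has* barriers *if, for every $k$, it delivers window $k$ during slot $k$ without inspecting later windows.*

Barriers model a system that drains its buffers between consecutive micro-batches.

*2) Underlying Algorithm:* At step $t$ the algorithm chooses a query $w_t$ and receives one subgradient $g_t\in\partial f(w_t,x_{\pi(t)})$. It cannot postpone the point or use it again, and it does not observe $\pi$. It knows $T,n,G,D,\sigma,\zeta$ and whether there are barriers.

### C. Performance Metric

After $T$ steps the algorithm returns a point $\bar w$. Its optimization error is $\mathbb E[F(\bar w)-F(w^*)]$. The minimax error is the best guarantee that holds over all dimensions, tasks and policies with the given parameters. We assume $1\le n\le T$ and $T\ge2$.

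By rescaling, we set $G=D=1$ from now on. To undo this, multiply errors by $GD$ and replace $\sigma,\zeta$ by $\sigma/G,\zeta/G$. We write $A\lesssim B$ if $A\le C(\log_2 T)^C B$ for an absolute constant $C$. We set $\chi=0$ for policies with barriers and $\chi=1$ for general policies.

## III. Influence of Routing Policies

### A. Intuition – Directions of Movement

SGD with step size $\eta$ moves by $O(\eta n)$ while a point waits. The policy can time the delivery so that the loss of the point looks smaller by this amount. The resulting bound $O(1/(\eta T)+\eta n)$ is minimized at $O(\sqrt{n/T})$.

This calculation charges each window separately. Suppose instead that a point with content $x$ would be processed at $a_k+e_k(x)$ if it appeared in window $k$, where $a_k$ does not depend on $x$. Let $\bar a$ be the mean of the $a_k$ over $K$ windows. Convexity gives
$$\frac1K\sum_k f(a_k+e_k(x),x)\ \ge\ f(\bar a,x)-\Big\|\frac1K\sum_k e_k(x)\Big\| .$$
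So the policy gains only when the offsets in different windows point in the same direction. The algorithm may move quickly, provided that it does not keep moving in the same few directions.

Our algorithm freezes the directions that it has used heavily, and changes their coordinates only between rounds, by a cutting-plane step.

### B. Upper Bound on Optimization Error

**Theorem 1.** *Under Assumption 1, there is a deterministic algorithm such that, in every dimension and under every policy of span $n$,*
$$\mathbb E[F(\bar w)-F(w^*)]\ \lesssim\ \frac1{\sqrt T}+\frac nT+\sqrt{\frac{\sigma\sqrt n}{T}}+\chi\,\zeta^{1/3}\Big(\frac nT\Big)^{2/3}.$$

The proof is given in Sections IV and V.

### C. Lower Bound on Optimization Error

**Theorem 2.** *For every randomized algorithm, even one that also observes loss values, there are a dimension, a task with $\sigma=\zeta=0$, and a policy of span $n$ with barriers for which*
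$$\mathbb E[F(\bar w)-F(w^*)]\ \ge\ \max\Big\{\frac n{80T},\ \frac1{8\sqrt{T+1}}\Big\}.$$

The proof adapts the chain constructions and random rotations of [7], [12]–[14].

*Proof.* For an integer $N$, put $\theta=N^{-1/2}$ and $\gamma=\theta/(4N)$. Let $v_1,\ldots,v_N$ be uniformly random orthonormal vectors. Write $y_i=\langle v_i,w\rangle$ and $y_0=\theta$.

For the first bound, take $N=2\lceil T/n\rceil+1\le5T/n$. Let $x$ be uniform on $\{0,1\}$ and
$$f(w,x)=\max\Big\{\|w\|-1,\ \frac12\Big(\sum_{1\le i\le N,\ i\equiv x \ (\mathrm{mod}\ 2)}(y_{i-1}-y_i-\gamma)_+^2\Big)^{1/2}\Big\}.$$
These losses are convex, 1-Lipschitz and nonnegative. They vanish at the unit vector $w^*=\theta\sum_iv_i$. The oracle returns the subgradient of least norm.

In each window the policy delivers all ones and then all zeros. This divides the steps into $N-1$ possibly empty stages, with $x\equiv j \pmod 2$ in stage $j$.

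Consider a modified execution in which stage $j$ uses only the terms with $i\le j$. Its queries in stage $j$ depend on the vectors only through $v_1,\ldots,v_j$. Thus $\mathbb E[y_i^2\mathbf 1\{\|w\|\le6\}]\le36/(d-N)$ for each such query $w$ and each $i>j$. The same holds for the output and $i=N$. For large $d$, Markov's inequality and a union bound give an event of probability at least $1/2$ on which all these $|y_i|$ are at most $\gamma/3$ whenever $\|w\|\le6$.

On this event, the omitted terms vanish near every query of norm at most 6. Near every other query, both losses equal $\|w\|-1$. Hence the modified and true executions coincide. If $\|\bar w\|>6$, then $F(\bar w)\ge5$. Otherwise $\sum_i(y_{i-1}-y_i-\gamma)\ge\theta/2$ at $\bar w$, so
$$F(\bar w)\ge\frac14\cdot\frac{\theta}{2\sqrt N}=\frac1{8N}.$$
Some fixed choice of the $v_i$ therefore has expected error at least $1/(16N)\ge n/(80T)$.

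For the second bound, take $N=T+1$ and the single loss
$$f(w)=\max\Big\{0,\ \|w\|-1,\ \tfrac12\max_{1\le i\le N}(\theta-y_i-i\gamma)\Big\}.$$
In the modified execution, step $j$ uses only the terms with $i\le j$. Its query depends only on $v_1,\ldots,v_{j-1}$, so we may require $|y_i|\le\gamma/3$ for all $i\ge j$. Then term $j$ strictly exceeds all later terms, and the executions again coincide with probability at least $1/2$. On that event $f(\bar w)\ge\theta/4$. ∎

Comparing the terms of the two theorems gives the following.

**Corollary 1.** *Up to a polylogarithmic factor in $T$, the minimax error is $1/\sqrt T+n/T$ in each of these cases:*

1. *$\sigma=\zeta=0$, with or without barriers;*
2. *there are barriers and $\sigma\le1/\sqrt n$;*
3. *there are barriers and $n\ge T^{2/3}$, with no condition on the noise.*

## IV. The Learning Algorithm

The algorithm runs $R$ rounds of $m$ steps. Until Section V-C we assume that $T=Rm$, that $m$ is a multiple of $n$, and that $m\ge\max\{4n,L\}$. We use the parameters
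$$L=\lceil\log_2T\rceil+1,\qquad \tau=\frac8R,\qquad r=96\sqrt\tau,\qquad q=8Lr^2,$$
and an accuracy $\varepsilon\ge rL/\sqrt m$ to be fixed later.

Round $j$ has a center $c_j$ and a frozen subspace $H_j$. Let $P_j$ be the orthogonal projection onto $H_j^\perp$, and let $S_j$ be the sum of the subgradients of the round. All results in this section hold for arbitrary vectors $g_t$ with $\|g_t\|\le1$.

### A. Movement Within a Round

As in strongly adaptive online learning [15], we run gradient steps on all dyadic time scales.

A round is divided into phases $e=0,1,\ldots$ with step sizes $\eta=2^{-e}r/\sqrt m$. Number the steps of a phase from one. Its *blocks* are the intervals $((i-1)2^\ell,i2^\ell]$ with $i\ge1$ and $0\le\ell<L$. Each step lies in $L$ blocks.

For a block $I$, let $s_I$ be the sum of $P_jg_t$ over the steps of $I$ performed so far. Let $Z=(\sum_I\|s_I\|^2)^{1/2}$. The query at step $t$ is
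$$w_t=c_j-\eta\sum_{I\ni t}s_I. \tag{1}$$
If $\eta Z\ge r$ after a step, the phase is *complete*, and the next phase starts with all sums equal to zero. The last phase, which may be empty, ends with the round.

Each block that has been entered *emits* the vector $\eta s_I$ once, at the last of its steps performed in the phase. Let $V_j=\sum vv^{\mathsf T}$, summed over the vectors $v$ emitted in round $j$.

**Lemma 1.** *In round $j$:*

*(a) $\sum_t\langle g_t,w_t-c_j\rangle\le-\frac r6\|P_jS_j\|+rL\sqrt m$.*

*(b) $\|w_t-c_j\|\le r\sqrt L$ for all $t$, and $\operatorname{tr}V_j\le q$.*

*(c) For steps $s<t$, the difference $w_t-w_s$ is a signed sum of at most $5L^2$ vectors emitted in steps $s,\ldots,t-1$, with repetitions allowed.*

*Proof.* (a) Step $t$ increases $Z^2$ by $-\frac2\eta\langle g_t,w_t-c_j\rangle+L\|P_jg_t\|^2$. Let $Z_e$ be the final value of $Z$ in phase $e$. A complete phase has $\eta Z_e^2\ge rZ_e$. Summing over the round gives
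$$\sum_t\langle g_t,w_t-c_j\rangle\le-\frac r2\sum_{e\text{ complete}}Z_e+\frac{rL\sqrt m}2 .$$
One block covers each whole phase, so $\|P_jS_j\|\le\sum_eZ_e$. The last phase has $Z_e<2^e\sqrt m$. This is at most $\sqrt m$ if $e=0$, and at most $2Z_{e-1}$ otherwise. Hence $\|P_jS_j\|\le3\sum_{e\text{ complete}}Z_e+\sqrt m$, and (a) follows.

(b) Before each step $\eta Z<r$, so the first claim follows from (1) and the Cauchy–Schwarz inequality. Each step increases $Z$ by at most $\sqrt L$. Since $m\ge L$, we get $\eta Z_e\le2r$, so each phase contributes at most $4r^2$ to $\operatorname{tr}V_j$. A complete phase has $2^e\sqrt m\le Z_e\le m\sqrt L$, which forces $e\le L-1$. There are therefore at most $2L$ phases.

(c) An interval of steps within a phase is a disjoint union of at most $2L$ blocks contained in it. Fix a level $\ell$ and compare its terms in (1) at steps $s$ and $t$.

If both steps lie in one block, the terms differ by the sum over $[s,t)$, which uses at most $2L$ emitted vectors. Otherwise, the term at $t$ is a sum over an interval inside $[s,t)$. The term at $s$ is the vector emitted by its block, at some step in $[s,t)$, minus a sum over another such interval. Each level thus uses at most $4L+1$ vectors. ∎

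### B. Freezing Directions

Start with $H_1=\{0\}$ and $W_1=0$. After round $j$, diagonalize $W_j+V_j$. Add its eigenvectors with eigenvalue greater than $16Lq$ to $H_j$, obtaining $H_{j+1}$. Set these eigenvalues to zero, obtaining $W_{j+1}$. A related device, which projects out troublesome directions and counts them with a matrix potential, appears in [16].

**Lemma 2.** *After any $J\le R$ rounds, $\|\sum_{j\le J}V_j\|\le17Lq$ and $\dim H_{J+1}\le R/(16L)$.*

*Proof.* By induction, $W_j$ and $V_j$ are supported on $H_j^\perp$. Hence the parts removed in different rounds, together with $W_{J+1}$, are supported on mutually orthogonal subspaces. They sum to $\sum_jV_j$, and each has operator norm at most $16Lq+q$. Every frozen dimension removes trace at least $16Lq$, and the total trace is at most $Rq$. ∎

### C. Centers and Output

We choose the centers by a soft version of the center-of-gravity method. The output weights form an accuracy certificate, following the idea of [17]. Define
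$$\beta_j=\varepsilon m+\frac r6\|P_jS_j\|,\qquad \ell_j(w)=\Big(1+\frac{\langle S_j,w-c_j\rangle}{\beta_j}\Big)_+,\qquad Y_j(w)=\sum_{t\text{ in round }j}\langle g_t,w_t-w\rangle .$$
Let $p_1=\mathcal N(0,\tau I)$ and
$$\Phi_j=\int e^{-\sum_{i<j}\ell_i}\,dp_1,\qquad dp_j=\Phi_j^{-1}e^{-\sum_{i<j}\ell_i}\,dp_1 .$$

The points of window $k$ are delivered during a set of steps $\mathcal T_k$. We take $\mathcal T_k$ to be slot $k$ if there are barriers, and the union of slots $k-1,k,k+1$ otherwise. Window $k$ is *interior* to a round if that round contains $\mathcal T_k$. Its *anchor* $a_k$ is then the query at the first step of $\mathcal T_k$.

The interior windows of each round contain $m'=m-2\chi n\ge m/2$ points. Let $\bar a_j$ be the mean of the anchors of round $j$. For nonnegative weights $\alpha\ne0$, put $\bar w_\alpha=\sum_j\alpha_j\bar a_j/\sum_j\alpha_j$.

**Algorithm 1.**

1. For $j=1,2,\ldots$, let $c_j$ be the mean of $p_j$, run a round using (1), and update the frozen subspace.
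2. Stop after the first round $J$ with $\Phi_{J+1}\le e^{-R/4}$. In any remaining rounds, query zero and emit nothing.
3. Return $\bar w_\alpha$, where $\alpha\in[0,1]^J$ is the vector of least norm such that
$$\sum_{j\le J}\alpha_j\big(2\varepsilon m-Y_j(w)\big)\ge\frac{\varepsilon T}{16}\quad\text{for all }\|w\|\le1. \tag{2}$$

We write $\nu[\varphi]$ for $\int\varphi\,d\nu$. We will repeatedly use the Donsker–Varadhan inequality
$$\nu[\varphi]\le\mathrm{KL}(\nu\|\mu)+\ln\mu[e^\varphi]. \tag{3}$$

**Lemma 3.** *Algorithm 1 stops with $J\le R$, its centers satisfy $\|c_j\|\le2$, and (2) has a solution.*

*Proof.* Each $p_j$ is log-concave. Every closed halfspace containing the mean of a log-concave distribution has probability at least $1/e$ [18]. Since $\ell_j\ge1$ on such a halfspace,
$$\Phi_{j+1}/\Phi_j\le1-e^{-1}(1-e^{-1})<e^{-1/4}.$$
Thus $J\le R$. For $j\le J$ we have $\mathrm{KL}(p_j\|p_1)\le-\ln\Phi_j\le R/4$. Applying (3) to $\varphi(w)=\langle c_j,w\rangle/\tau$ gives $\|c_j\|^2\le\tau R/2=4$.

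Now fix $\|w\|\le1$ and put $P=P_{J+1}$. Let $\nu$ be the Gaussian with mean $w$ and covariance $\tau P+(\tau/m)(I-P)$. By Lemma 2,
$$\mathrm{KL}(\nu\|p_1)\le\frac1{2\tau}+\frac{\dim H_{J+1}}2\ln m\le\frac R{16}+\frac R{32}.$$
Under $\nu$, the function $\langle S_j,\cdot\rangle$ has standard deviation at most $\sqrt\tau(\|P_jS_j\|+\sqrt m)\le\beta_j/16$. Hence $\nu[\ell_j]\le\ell_j(w)+1/16$. Applying (3) to $\varphi=-\sum_j\ell_j$ gives
$$\frac R4\le-\ln\Phi_{J+1}\le\frac{5R}{32}+\sum_j\ell_j(w).$$

Lemma 1(a) and $\varepsilon m\ge rL\sqrt m$ give $\langle S_j,w-c_j\rangle\le2\varepsilon m-\beta_j-Y_j(w)$. So $\ell_j(w)\le(2\varepsilon m-Y_j(w))_+/(\varepsilon m)$, and therefore
$$\min_{\|w\|\le1}\ \max_{\alpha\in[0,1]^J}\ \sum_j\alpha_j\big(2\varepsilon m-Y_j(w)\big)\ge\frac{\varepsilon T}{16}.$$
The sum is affine in $w$ and in $\alpha$. The minimax theorem now yields a solution of (2), which is necessarily nonzero. ∎

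By Lemmas 1(b) and 3, every query lies within distance $\rho:=3+r\sqrt L\lesssim1$ of $w^*$.

## V. Analysis under Content-Dependent Routing

It remains to show that the certificate (2) is informative about $F$, although the policy has matched the points to the queries. Uniform convergence cannot be used, since it fails for convex Lipschitz losses in high dimension [19]. We instead construct the offsets $e_k(x)$ of Section III-A as conditional expectations. The data-dependent weights $\alpha$ are handled by a change of measure, in the spirit of [20].

### A. Probabilistic Tools

Let $\nu$ be a probability measure with $\mathrm{KL}(\nu\|\mathcal D)\le\kappa$. Then
$$\mathcal D[\varphi]\le2\nu[\varphi]+2B\kappa\quad\text{if }0\le\varphi\le B, \tag{4}$$
$$|\nu[\psi]|\le2\sqrt{\kappa\,\mathcal D[\psi^2]}+2B\kappa\quad\text{if }|\psi|\le B\text{ and }\mathcal D[\psi]=0. \tag{5}$$
For (4), apply (3) to $-\varphi/B$ and use $e^{-s}\le1-s/2$ on $[0,1]$. For (5), apply (3) to $\pm\lambda\psi$, use $e^s\le1+s+s^2$ on $[-1,1]$, and optimize over $0<\lambda\le1/B$.

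We also need a dimension-free matrix inequality. Its proof follows [21], [22].

**Lemma 4.** *Let $X_1,\ldots,X_N$ be adapted positive semidefinite matrices with $\operatorname{tr}X_i\le1$. Let $\bar X_i$ be the conditional mean of $X_i$ given the past. If $A=\sum_i(X_i-2\bar X_i)$ or $A=\sum_i(\bar X_i/2-X_i)$, then $\mathbb E\exp(\lambda_{\max}(A)_+)\le4N$.*

*Proof.* Since $0\preceq X_i\preceq I$, conditionally on the past we have $\log\mathbb Ee^{X_i}\preceq2\bar X_i$ and $\log\mathbb Ee^{-X_i}\preceq-\bar X_i/2$. Lieb's theorem gives $\mathbb E\operatorname{tr}e^{M+X}\le\operatorname{tr}e^{M+\log\mathbb Ee^X}$ for fixed symmetric $M$ [21, Corollary 3.3]. Iterating this inequality yields $\mathbb E\operatorname{tr}e^A\le d$.

Also $\mathbb E\operatorname{tr}A\ge-N$, so $\mathbb E\operatorname{tr}(e^A-I-A)\le N$. The claim follows from $e^s-1-s\ge0$ and $e^s\le2(e^s-1-s)+2$. ∎

### B. Validity of the Certificate

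**Lemma 5.** *There is a number $\Delta$, depending only on $T,n,R,\sigma,\zeta,\chi$, with*
$$\Delta\lesssim\sqrt{nT/R}+\sqrt T+R+\sigma\sqrt{RT}+\chi\zeta nR ,$$
*such that the following holds with probability at least $1-1/T$. For all nonzero $\alpha\in[0,1]^R$,*
$$m\Big(\sum_j\alpha_j\Big)\big(F(\bar w_\alpha)-F(w^*)\big)\le4\sum_j\alpha_jY_j(w^*)+\Delta .$$

*Proof.* Define
$$b(w,x)=f(w,x)-f(w^*,x)-\langle h(x),w-w^*\rangle .$$
This function is nonnegative, convex and 2-Lipschitz in $w$. It satisfies $b(w^*,x)=0$ and $\mathcal D[b(w,\cdot)]=F(w)-F(w^*)$.

*Step 1: Change of measure.* Let
$$\Psi(\alpha)=m'\Big(\sum_j\alpha_j\Big)\big(F(\bar w_\alpha)-F(w^*)\big)-2\sum_j\alpha_jY_j(w^*),\qquad\Psi(0)=0.$$
Since $m\le2m'$, it suffices to show that $\max_\alpha\Psi(\alpha)\le\Delta/2$. The first term is the perspective of a convex function composed with a linear map. So $\Psi$ is convex, and its maximum is attained in $\{0,1\}^R$.

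Fix a nonzero vertex $\alpha$. Let $\mathbb Q$ be the law of the execution conditioned on any event of probability at least $2^{-R}/T$. We will prove that $\mathbb E_{\mathbb Q}\Psi(\alpha)\le\Delta/2$. It follows that the event $\{\Psi(\alpha)>\Delta/2\}$ has probability less than $2^{-R}/T$, and a union bound over the vertices finishes the proof.

Let $\mathcal F_k$ be generated by the seed of the policy and windows $1,\ldots,k$. By Definition 1, the anchor $a_k$ is $\mathcal F_{k-1}$-measurable, and everything that happens during $\mathcal T_k$ is $\mathcal F_{k+2}$-measurable. Write $\mathbb E_{k-1}$ for expectation under a regular conditional distribution of $\mathbb Q$ given $\mathcal F_{k-1}$.

Let $\kappa_k$ be the relative entropy of the conditional law of window $k$ with respect to $\mathcal D^n$. The chain rule gives
$$\mathbb E_{\mathbb Q}\sum_k\kappa_k\le\ln(2^RT)\le R+L. \tag{6}$$
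From now on, $k$ ranges over the set $\mathcal K$ of interior windows of rounds with $\alpha_j=1$. Thus $n|\mathcal K|=m'\sum_j\alpha_j\le T$, and $\bar w_\alpha$ is the mean of the $a_k$.

*Step 2: Offsets for a fresh point.* For $i$ in window $k$, let $\delta_i=w_{\pi^{-1}(i)}-a_k$. Let $U_k=25L^4\sum vv^{\mathsf T}$, summed over the vectors emitted during $\mathcal T_k$, and put $\bar q=25L^4q\lesssim1/R$. By Lemma 1,
$$\langle y,\delta_i\rangle^2\le y^{\mathsf T}U_ky\ \text{ for all } y,\qquad\|\delta_i\|^2\le\operatorname{tr}U_k\le\bar q. \tag{7}$$
Each step belongs to at most three sets $\mathcal T_k$. So Lemmas 1(b) and 2 give, for every execution,
$$\Big\|\sum_kU_k\Big\|\lesssim\frac1R,\qquad\sum_k\operatorname{tr}U_k\lesssim1. \tag{8}$$

Condition on $\mathcal F_{k-1}$ under $\mathbb Q$, and draw an independent uniform index $\iota$ from window $k$. Let $\nu_k$ be the law of $x_\iota$, and define
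$$e_k(x)=\mathbb E_{k-1}[\delta_\iota\mid x_\iota=x].$$
We choose a version with $\|e_k(x)\|^2\le\bar q$ and $\|a_k+e_k(x)-w^*\|\le\rho$ for all $x$. Relative entropy is convex, and it is superadditive with respect to a product measure. Hence $\mathrm{KL}(\nu_k\|\mathcal D)\le\kappa_k/n$.

Put $b_k(x)=b(a_k+e_k(x),x)\in[0,2\rho]$. Jensen's inequality, followed by (4) and (5), gives
$$\begin{aligned}
\mathbb E_{k-1}\sum_{i\text{ in window }k}\big[f(a_k+\delta_i,x_i)-f(w^*,x_i)\big]
&\ge n\,\nu_k\big[b_k+\langle h,a_k-w^*\rangle+\langle h,e_k\rangle\big]\\
&\ge\frac n2\mathcal D[b_k]-4\rho\kappa_k-2\rho\sigma\sqrt{n\kappa_k}-n\sqrt{\nu_k[\langle h,e_k\rangle^2]} .
\end{aligned}\tag{9}$$

*Step 3: The offsets do not align.* We claim that there is a random variable $\Theta$ with $\mathbb E_{\mathbb Q}\Theta\lesssim1/R+1/n$ such that
$$\sum_k\nu_k[\langle u,e_k\rangle^2]\le\Theta,\qquad\sum_k\mathcal D[\langle u,e_k\rangle^2]\le\Theta \tag{10}$$
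hold simultaneously for all maps $u$ from the data space to the unit ball.

Fix $k$, the conditional law given $\mathcal F_{k-1}$, and any such $u$. Let $\Sigma=\mathcal D[uu^{\mathsf T}]$, which has trace at most one, and let
$$\Lambda=\lambda_{\max}\Big(\sum_{i\text{ in window }k}u(x_i)u(x_i)^{\mathsf T}-2n\Sigma\Big)_+ .$$
Under $\mathcal D^n$, Lemma 4 gives $\mathbb Ee^\Lambda\le4n$, and hence $\mathbb E\exp((\Lambda-\ln4T)_+)\le1+n/T$. By (3),
$$\mathbb E_{k-1}(\Lambda-\ln4T)_+\le\kappa_k+n/T.$$
Write $\bar U_k=\mathbb E_{k-1}U_k$. Jensen's inequality and (7) give
$$\begin{aligned}
\nu_k[\langle u,e_k\rangle^2]&\le\frac1n\mathbb E_{k-1}\sum_iu(x_i)^{\mathsf T}U_ku(x_i)
\le2\operatorname{tr}(\bar U_k\Sigma)+\frac1n\mathbb E_{k-1}[\Lambda\operatorname{tr}U_k]\\
&\le2\operatorname{tr}(\bar U_k\Sigma)+\frac{\ln(4T)\operatorname{tr}\bar U_k+\bar q(\kappa_k+n/T)}n .
\end{aligned}$$
This inequality is a property of the conditional law, so it holds for all $u$ at once. The first sum in (10) is therefore at most
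$$\Theta_0=2\Big\|\sum_k\bar U_k\Big\|+\frac1n\Big(\ln(4T)\sum_k\operatorname{tr}\bar U_k+\bar q\sum_k\kappa_k+\bar q\Big).$$
By (4), the second sum is at most $\Theta:=2\Theta_0+2\bar q\sum_k\kappa_k/n$.

To bound the mean of $\Theta$, split $\mathcal K$ into residue classes modulo 3. Within a class, the matrices $U_k/\bar q$ form an adapted sequence with conditional means $\bar U_k/\bar q$, where we insert zero matrices for indices outside $\mathcal K$. The second case of Lemma 4, applied under $\mathbb Q$, gives
$$\mathbb E_{\mathbb Q}\Big\|\sum_k\bar U_k\Big\|\le6\,\mathbb E_{\mathbb Q}\Big\|\sum_kU_k\Big\|+6\bar q\ln(4T)\lesssim\frac1R .$$
By (6) and (8), the remaining terms of $\Theta$ have mean $\lesssim1/n$. This proves the claim.

*Step 4: Combining the windows.* For every $x$, convexity and the Lipschitz property of $b$ give
$$\sum_kb_k(x)\ge|\mathcal K|\,b(\bar w_\alpha,x)-2\Big\|\sum_ke_k(x)\Big\|.$$
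Let $u(x)$ be the direction of $\sum_ke_k(x)$, or zero if this sum vanishes. Integrating over $x\sim\mathcal D$ and using (10) with the Cauchy–Schwarz inequality, we obtain
$$n\sum_k\mathcal D[b_k]\ge n|\mathcal K|\big(F(\bar w_\alpha)-F(w^*)\big)-2\sqrt{nT\Theta}. \tag{11}$$

Every step satisfies
$$\langle g_t,w_t-w^*\rangle\ge f(w_t,x_{\pi(t)})-f(w^*,x_{\pi(t)})\ge-\zeta\rho,$$
where the last inequality uses $b\ge0$. Each round has $2\chi n$ steps that process points outside its interior windows. Hence
$$\sum_j\alpha_jY_j(w^*)\ge\sum_k\sum_{i\text{ in window }k}\big[f(a_k+\delta_i,x_i)-f(w^*,x_i)\big]-2\chi\zeta\rho nR .$$
Take expectations under $\mathbb Q$ and apply (9). Then use (11), (10) with $u=h$, and (6). The Cauchy–Schwarz inequality gives
$$\mathbb E_{\mathbb Q}\Psi(\alpha)\le4\sqrt{nT\,\mathbb E_{\mathbb Q}\Theta}+8\rho(R+L)+4\rho\sigma\sqrt{T(R+L)}+4\chi\zeta\rho nR .$$
Substituting the bound on $\mathbb E_{\mathbb Q}\Theta$ from Step 3 gives a deterministic quantity of the stated order. We define $\Delta/2$ to be this quantity. ∎

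### C. Proof of Theorem 1

Take $\varepsilon=\max\{4\Delta/T,\ rL/\sqrt m\}$. Extend the weights of Algorithm 1 by zeros, and let $A=\sum_j\alpha_j>0$. On the event of Lemma 5, inequality (2) at $w=w^*$ gives
$$mA\big(F(\bar w_\alpha)-F(w^*)\big)\le8\varepsilon mA-\frac{\varepsilon T}4+\Delta\le8\varepsilon mA .$$
Outside this event the error is at most $\rho$. Since $rL/\sqrt m\lesssim1/\sqrt T$,
$$\mathbb E[F(\bar w_\alpha)-F(w^*)]\lesssim\sqrt{\frac n{RT}}+\frac1{\sqrt T}+\frac RT+\sigma\sqrt{\frac RT}+\frac{\chi\zeta nR}T. \tag{12}$$

Now let $T$ be arbitrary. If $T<4n$, or if $T$ is below an absolute constant, returning zero suffices. Otherwise take
$$R=\Big\lfloor\min\Big\{\sqrt T,\ \frac T{4n},\ \frac{\sqrt n}\sigma,\ \Big(\frac T{\chi n\zeta^2}\Big)^{1/3}\Big\}\Big\rfloor,\qquad m=n\Big\lfloor\frac T{nR}\Big\rfloor,$$
where a fraction with zero denominator is infinite. Then $R\ge1$, $m\ge\max\{4n,L\}$ and $T/2\le Rm\le T$. Run the algorithm on the first $Rm$ steps.

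The four entries of the minimum bound the first term of (12), up to a constant, by
$$\frac{\sqrt n}{T^{3/4}}+\frac nT+\sqrt{\frac{\sigma\sqrt n}T}+\chi\zeta^{1/3}\Big(\frac nT\Big)^{2/3},$$
and $\sqrt n/T^{3/4}\le n/T+1/\sqrt T$. The last three terms of (12) are at most $1/\sqrt T$, $\sqrt{\sigma\sqrt n/T}$ and $\chi\zeta^{1/3}(n/T)^{2/3}$, respectively. ∎

**Discussion:** Inequality (12) shows a trade-off in the number of rounds. More rounds let the algorithm freeze more directions, which reduces the bias that the policy can create. They also give the output weights more freedom to fit the noise and, without barriers, let more points cross round boundaries. When the noise at the optimum vanishes, both of these costs disappear and the algorithm meets the lower bound up to logarithms.

## VI. Conclusion

We studied stream learning with a shared iterate under content-dependent routing of span $n$. For convex Lipschitz losses, we improved the guarantee $\sqrt{n/T}$ by a polynomial factor whenever both $n$ and $T/n$ grow polynomially in $T$. In the three regimes of Corollary 1, the minimax error is $1/\sqrt T+n/T$ up to logarithms, so the cost of routing is additive.

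The minimax rate for large noise and intermediate spans remains open. So does the case of several local steps between synchronizations. Finally, our algorithm stores matrices and computes means of log-concave distributions, and it would be useful to obtain the same guarantees at a cost per step closer to that of SGD.
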